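\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{\bf Genuinely nonlinear waves coupled with fast boundary dynamics:\\ a Tikhonov theorem without linear stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two genuinely nonlinear conservation laws on an interval, with characteristic speeds of opposite signs, whose boundary values are driven by a system with a short time scale $\eps$. Examples of such systems are a fast heat equation and a small delay. We assume that the reduced boundary condition is dissipative and that the fast system, driven by the outgoing waves, has exponentially fading memory. For small $\eps$, data with a given variation bound and small amplitude, independent of $\eps$, then generate a global entropy solution. Up to an exponentially decaying transient, this solution stays uniformly within $O(\eps)$ of any small smooth solution of the reduced system. This holds even if the linearized system grows exponentially at a rate that does not vanish with $\eps$. For a quasilinear wave equation coupled with a heat equation in such an unstable regime, the order $\eps$ is optimal, and the estimate holds if and only if the wave equation is genuinely nonlinear at rest.
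\end{abstract}

\section{Introduction}

Boundary conditions for rods, pipes and canals are usually written as algebraic relations. In practice they are realized by actuators, sensors or diffusion processes, which respond quickly but not instantly. The singular perturbation method (SPM) is the usual justification for neglecting this response. For nonlinear ODEs, exponential stability of the \emph{reduced order system} and of the \emph{boundary-layer system} implies that the reduced model is accurate to $O(\eps)$ for all time after an initial layer. This is Tikhonov's theorem on the infinite interval \cite[Chapter 11]{Khalil}.

For PDEs, the SPM has been justified for several linear couplings \cite{TPG,TM,CP20,AMM}, and it has been applied to semilinear models whose slow part is an ODE \cite{Romano}. When the slow part is hyperbolic, it may fail \cite{TPG,CP17}. The best known instance is the destabilization of a damped string by arbitrarily small feedback delays \cite{DLP,LR}. Arias, Cerpa and Marx \cite{ACM} justified the method, under restrictions on the coefficients, for a linear wave equation whose boundary displacement drives a fast heat equation. Their Tikhonov theorem concerns reduced solutions of size $O(\eps^{3/2})$. They left open the coupling through the boundary velocity, which is the case $f(\xi)=\xi$ of
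\begin{equation}\label{wh}
\begin{cases}
u_{tt}=f(u_x)_x,\qquad \eps p_t=p_{xx}, & (x,t)\in(0,1)\times(0,\infty),\\
u(0,t)=0,\qquad f(u_x(1,t))=-au_t(1,t)+bp(0,t), & t\in(0,\infty),\\
p_x(0,t)=cp(0,t),\qquad p_x(1,t)=du_t(1,t), & t\in(0,\infty),\\
(u,u_t,p)(x,0)=(u_0,u_1,p_0)(x), & x\in(0,1).
\end{cases}
\end{equation}
We will see that this linear system can be unstable for every small $\eps$ although its subsystems are stable.

The models behind these questions, such as the Saint-Venant and isentropic Euler equations, are genuinely nonlinear. The aim of this paper is to show that \emph{genuine nonlinearity restores Tikhonov's theorem}, whether or not the linearized system is stable. The modes that defeat the linear theory have wavelength of order $\eps$. Shocks prevent such a wave from crossing the domain with an amplitude larger than $O(\eps)$.

Saturation of acoustic instabilities by shocks is an old idea in combustion, where it was studied by formal expansions \cite{SC}. The rigorous decay theory for two conservation laws on the line is due to Glimm and Lax \cite{GL}; see also \cite{BCM}. The closest stabilization results for entropy solutions are \cite{CEGGP,CDGM}, which treat static feedback and small variation, and \cite{BCH26}, which treats scalar laws with static coupling. That a neglected physical effect can restore robustness was shown for viscosity in \cite{BCH22}. We know of no earlier Tikhonov theorem for a quasilinear hyperbolic system whose linearization is destabilized by the fast dynamics.

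We work with a general system $U_t+F(U)_x=0$, where $F$ is smooth near $0\in\R^2$.
\begin{itemize}
\item[(H1)] The eigenvalues of $F'$ satisfy $\lambda_1(0)<0<\lambda_2(0)$, and both fields are genuinely nonlinear at $0$.
\end{itemize}
We identify $U$ with its Riemann invariants $w=(w_1,w_2)$. They vanish at $U=0$, satisfy $\partial_tw_i+\lambda_i(w)\partial_xw_i=0$ for smooth solutions, and are oriented so that $\partial\lambda_i/\partial w_i>0$. The outgoing and incoming traces are
\[
z(t)=(w_1(0,t),w_2(1,t)),\qquad y(t)=(w_1(1,t),w_2(0,t)).
\]
For $t\le0$, we let $z(t)$ be the outgoing trace of the initial condition. We describe the fast system by its input-output map $\cH$, so that the full system is
\begin{equation}\label{full}
\begin{cases}
U_t+F(U)_x=0, & (x,t)\in(0,1)\times(0,\infty),\\
y(t)=\cH[\zeta(t-\eps\,\cdot)],\quad\text{where }\zeta(s)=(z(s),g(s/\eps)), & t\in(0,\infty),\\
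w(x,0)=w_0(x), & x\in(0,1).
\end{cases}
\end{equation}
Here $\cH$ maps small bounded Borel functions $[0,\infty)\to\R^{2+l}$ to $\R^2$. The given function $g:\R\to\R^l$ encodes the initial state of the fast system. We write $|\cdot|$ for the maximum norm. Exponential stability of the boundary layer is expressed as fading memory.
\begin{itemize}
\item[(H2)] $\cH[0]=0$, and there are $\omega>0$ and a positive measure $m$ on $[0,\infty)$ such that
\[
|\cH[\phi]-\cH[\psi]|\le\int|\phi(\theta)-\psi(\theta)|\,dm(\theta),\qquad\int e^{\omega\theta}\,dm(\theta)<\infty .
\]
\end{itemize}
The mass of $m$ may be arbitrarily large. We measure the initial layer by
\[
\|g\|=\sup_{\theta\in\R}e^{\omega\max\{\theta,0\}}\big(|g(\theta)|+\TV(g;[\theta,\infty))\big).
\]
Constant histories define the static map $H(z)=\cH[(z,0)]$, and the reduced order system is
\begin{equation}\label{reduced}
\bar U_t+F(\bar U)_x=0,\qquad\bar y(t)=H(\bar z(t)).
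\end{equation}
\begin{itemize}
\item[(H3)] $H$ is $C^1$, and the matrix $(|\partial_jH_i(0)|)_{i,j}$ has spectral radius less than $1$.
\end{itemize}
This is the classical dissipativity condition. For smooth $H$, it gives exponentially decaying $C^1$ solutions of \eqref{reduced} for small compatible $C^1$ data \cite{Li}.

An \emph{entropy solution} of \eqref{full} is a weak solution in $C([0,\infty);L^1)\cap L^\infty(0,\infty;BV)$ with values in a fixed small ball. It satisfies the entropy inequality for each smooth entropy that is convex on this ball, and the boundary condition for almost every $t$. Our first result gives global existence and stability up to $O(\eps)$.

\begin{theorem}\label{thm:stab}
Assume \textup{(H1)--(H3)} and let $R>0$. There are $\delta_0,\eps_0,\gamma,C>0$ with the following property. If $0<\eps\le\eps_0$, $\TV(w_0)\le R$ and $\|w_0\|_\infty+\|g\|\le\delta_0$, then \eqref{full} has an entropy solution such that, for all $t\ge0$,
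\[
\|w(t)\|_\infty\le Ce^{-\gamma t}\big(\|w_0\|_\infty+\|g\|\big)+C\eps,\qquad\TV(w(t))+\TV(z;[t,t+1])\le C .
\]
\end{theorem}

The second result is the Tikhonov theorem.

\begin{theorem}\label{thm:tik}
The constants and the solution in Theorem \ref{thm:stab} can be chosen so that the following holds. For every solution $\bar w\in C^1([0,1]\times[0,\infty))$ of \eqref{reduced} with $\|\bar w\|_{C^1}\le\delta_0$, and all $t\ge0$,
\begin{align}
\|w(t)-\bar w(t)\|_\infty&\le Ce^{-\gamma t}\big(\|w_0-\bar w(0)\|_\infty+\|g\|\big)+C\eps,\label{tik1}\\
\|w(t)-\bar w(t)\|_{L^2}&\le Ce^{-\gamma t}\|w_0-\bar w(0)\|_{L^2}+C\sqrt\eps.\label{tik2}
\end{align}
\end{theorem}

\begin{remark}
The allowed size of $\bar w$ does not depend on $\eps$. Suppose that $w_0=\bar w(0)$. If $\|g\|=O(\eps)$, the error is $O(\eps)$ uniformly in space and time. If only $\|g\|\le\delta_0/2$, say, it is still $O(\sqrt\eps)$ in $L^2$, uniformly in time. Uniqueness of the entropy solution is not asserted.
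\end{remark}

We return to \eqref{wh}, with $f$ smooth, $f(0)=0$, $f'(0)=1$, $a\ge0$, $c>0$ and $b,d\in\R$. The heat equation is understood in the mild sense. Let
\[
G(s)=\frac1{\sqrt s\sinh\sqrt s+c\cosh\sqrt s},\qquad Z(s)=a-bd\,G(s).
\]
The quasi steady-state is $d(x+\frac1c)\bar u_t(1,t)$, and the reduced order system is
\begin{equation}\label{whred}
\bar u_{tt}=f(\bar u_x)_x,\qquad\bar u(0,t)=0,\qquad f(\bar u_x(1,t))=-Z(0)\bar u_t(1,t).
\end{equation}
To obtain the boundary-layer system we freeze the outgoing wave, since the velocity itself reacts instantly to $p(0,t)$. Its linearization, in the time $\theta=t/\eps$, is
\[
\bar p_\theta=\bar p_{xx},\qquad\bar p_x(0,\theta)=c\bar p(0,\theta),\qquad\bar p_x(1,\theta)=\tfrac{bd}{1+a}\bar p(0,\theta).
\]
The stability conditions for these two subsystems are
\begin{equation}\label{sub}
Z(0)>0,\qquad1+Z(s)\ne0\quad\text{for }\re s\ge0 .
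\end{equation}

\begin{theorem}\label{thm:wh}
Assume \eqref{sub}.
\begin{itemize}
\item[(i)] Let $f''(0)\neq0$ and $R>0$. There are $\delta_0,\eps_0,\gamma,C>0$ with the following property. Let $\eps\le\eps_0$, $u_0(0)=0$, $\TV(u_0',u_1)\le R$ and $\|(u_0',u_1)\|_\infty+\|p_0\|_{H^1}\le\delta_0$. Then \eqref{wh} has a global entropy solution such that, for all $t\ge0$,
\begin{equation}\label{whest}
\|(u_x-\bar u_x,u_t-\bar u_t)(t)\|_\infty+\|p(t)-d(x+\tfrac1c)\bar u_t(1,t)\|_\infty\le Ce^{-\gamma t}D_0+C\eps .
\end{equation}
Here $\bar u$ is any global $C^2$ solution of \eqref{whred} with $\|(\bar u_x,\bar u_t)\|_{C^1}\le\delta_0$, and
\[
D_0=\|(u_0',u_1)-(\bar u_x,\bar u_t)(\cdot,0)\|_\infty+\|p_0-d(x+\tfrac1c)\bar u_t(1,0)\|_{H^1}.
\]
\item[(ii)] Let $\re Z(i\omega_0)<0$ for some $\omega_0>0$, with no condition on $f''(0)$. There is $c_*>0$ such that, for all small $\eps$, the linearization of \eqref{wh} has an eigenvalue with real part at least $c_*$. Moreover, let $j=\lfloor\omega_0/(\pi\eps)\rfloor$, $\alpha>0$ and $(u_0,u_1,p_0)=(0,\alpha\sin(\pi jx),0)$. Every global weak solution with bounded $u_x,u_t$ satisfies
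\begin{equation}\label{lower}
\|f(u_x)-u_x\|_{L^\infty((0,1)\times(0,\infty))}\ge c_*\eps\alpha .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:sharp}
The regime in (ii) does occur, as shown in Section \ref{sec:ex}. In this regime, take $\alpha=\vartheta\eps$ with $\vartheta$ small and fixed, so that $\TV(u_1)\le\vartheta\omega_0$. By \eqref{lower}, $\sup|u_x|$ is at least a constant times $\sqrt\vartheta\,\eps$. Hence $C\eps$ cannot be replaced by $o(\eps)$ in \eqref{whest}, even for $\bar u=0$. If $f''(0)=0$, then $\sup|u_x|$ is at least a constant times $\eps^{2/3}$, and \eqref{whest} fails. Thus, in this regime, the conclusion of (i) holds if and only if $f''(0)\ne0$.
\end{remark}

Two difficulties shape the proofs. First, an oscillation of amplitude and wavelength $\eps$ has total variation of order one, and the boundary may amplify it. We therefore need estimates of Glimm--Lax type in the presence of a boundary with memory. Second, global integral estimates lose powers of $\eps$. To reach the sharp order, we work in tubes around the characteristics of $\bar w$ whose width is the current size of $w-\bar w$.

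Section \ref{sec:approx} constructs approximate solutions. Section \ref{sec:stab} contains the main estimates and the proof of Theorem \ref{thm:stab}. Theorems \ref{thm:tik} and \ref{thm:wh} are proved in Sections \ref{sec:tik} and \ref{sec:wh}, and the latter also treats small delays. Section \ref{sec:concl} lists open problems, and two elementary inequalities are proved in the Appendix.

\section{Approximate solutions}\label{sec:approx}

We assume (H1)--(H3) until the end of Section \ref{sec:tik}. By Lemma \ref{lem:perron}, after rescaling $w_1$ and $w_2$ there is $\rho\in(0,1)$ such that
\begin{equation}\label{contr}
|H(z)-H(z')|\le\rho|z-z'|\quad\text{near }0.
\end{equation}
Fix $0<\lambda_*<1<\Lambda$ with $\lambda_*<|\lambda_i(0)|<\Lambda$, and set
\[
\tau=\frac1{8\Lambda},\qquad T=\frac2{\lambda_*},\qquad t_n=n\tau .
\]
We call $[t_n,t_{n+1})$ a \emph{step}. The change $x\mapsto1-x$, $w\mapsto(-w_2,-w_1)$ exchanges the two families. We therefore prove statements for one family and use them for both.

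\subsection{Construction}

We recall the classical description of small waves \cite[Chapters 8 and 12]{Daf}. The states joined to a left state $w$ by an $i$-wave are
\begin{equation}\label{curves}
\cW_i(w,\sigma)=w+\sigma\mathbf e_i+\min\{\sigma,0\}^3\psi_i(w,\sigma)\,\mathbf e_{3-i},
\end{equation}
with $\psi_i$ smooth. The wave is a rarefaction if its \emph{size} $\sigma$ is positive and an admissible shock if $\sigma<0$. Its \emph{strength} is $|\sigma|$. The shock speed is $\lambda_i(w+\frac\sigma2\mathbf e_i)+O(\sigma^2)$.

We use front tracking \cite{DiP,Bre,Ama}, with an additional resampling. Let $1/h$ be an integer with $h\le\eps^3$. The approximate solution, also denoted by $w$, is piecewise constant. Shock fronts move with their exact speed, and rarefaction fronts with speed $\lambda_i(w+\frac\sigma2\mathbf e_i)$. A newly created rarefaction is split into fronts of size at most $h^2$. There are four kinds of events.
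\begin{itemize}
\item \emph{Resampling}, at each $t_n$. On each cell $(kh,(k+1)h)$, replace $w(t_n-)$ by its value at one continuity point of the cell. In the first and last cells use the boundary traces, so that $y$ and $z$ do not change. Call the result $w(t_n)$, and solve the Riemann problems at its jumps, creating all fronts anew. We set $w(0-)=w_0$.
\item \emph{Update}, at each $s_j=jh\tau$, $j\geq0$, after any resampling. With $z$ taken left-continuous, compute $Y_j=\cH[\zeta(s_j-\eps\,\cdot)]$. Create a $2$-wave at $x=0$ and a $1$-wave at $x=1$ so that $y(s_j+)=Y_j$. Their strengths are the absolute jumps of $y_2$ and $y_1$.
\item \emph{Collision} of two fronts. Solve the Riemann problem. An outgoing wave whose family occurs among the incoming fronts is kept as a single front. Any other outgoing wave is newly created.
\item \emph{Exit} of a front through the boundary. Nothing is created.
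\end{itemize}
As usual, we change the speeds by at most $\min\{\sigma^2,h\}$ so that collisions are binary, and collisions and exits occur at distinct times different from the $s_j$. By genuine nonlinearity, two rarefaction fronts of one family never collide. Fronts created by resamplings and updates are called \emph{injected}. Times without events are called \emph{regular}, and suprema in time are taken over regular times. For a step function, $\TV(\cdot;I)$ and $\TV^+(\cdot;I)$ are the sums of the absolute and of the upward jumps located in $I$.

The \emph{error} of a collision is $e=\sum_i|\sigma_i^{\rm out}-\sigma_i^{\rm in}|$, where $\sigma_i^{\rm in}$ and $\sigma_i^{\rm out}$ are the total incoming and outgoing sizes in family $i$. By Lemma \ref{lem:inter}, incoming fronts of sizes $\sigma,\sigma'$ give
\begin{equation}\label{err}
e=O(1)\,|\sigma\sigma'|\times\begin{cases}|\sigma|+|\sigma'|&\text{for the same family},\\ \sigma^2+\sigma'^2&\text{for different families}.\end{cases}
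\end{equation}
Hence an outgoing $2$-rarefaction either continues a unique incoming one or is created by two $1$-fronts. We can thus follow each rarefaction front back to its creation.

\subsection{Interaction estimates}

Let $N\ge1$ and $\delta>0$. The approximate solution is \emph{admissible up to} a regular time $t$ if it has finitely many events in $[0,t]$, satisfies $|w|\le\delta$ there, and has injected strength at most $N$ in each step up to $t$.

Constants $C_0$, and those implicit in $O(\cdot)$, depend only on $F$, $\cH$ and $R$. Constants $C$ may also depend on $N$. None depends on $\delta,\eps,h$ or $t$. We take $\delta$ small in terms of $N$, so that for instance $C\delta\le1$, and all speeds lie in $(\lambda_*,\Lambda)$ in absolute value.

Until the proof of Theorem \ref{thm:stab}, $w$ is admissible up to $t$, and $\bar w$ is a $C^1$ solution of \eqref{reduced}, possibly zero. We assume that $\TV(w_0)\le R$ and that $\eps$, $\|w_0\|_\infty$, $\|g\|$ and $\|\bar w\|_{C^1}$ are at most $\delta$. Set
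\[
\Delta(s)=\|w(s)-\bar w(s)\|_\infty,\qquad\Theta(s)=|z(s)-\bar z(s)|,
\]
with $w(s)=w_0$ and $\bar w(s)=\bar w(0)$ for $s<0$. The scale of all our estimates is
\[
M=M(t)=\eps+\sup_{t-2T\le s\le t}\big(\Delta(s)+|g(s/\eps)|\big).
\]
Note that $\eps\le M\le4\delta$ and $h\le\delta M^2$. A step is \emph{recent} if it starts in $[t-2T,t]$, and the last one is truncated at $t$. Since $\bar w$ is continuous, all fronts in recent steps have strength at most $2M$.

\begin{lemma}\label{lem:step}
In each recent step the following hold.
\begin{itemize}
\item[(i)] The sum $E$ of the errors is at most $CM^2$. The fronts present at a given time, the injected fronts and the exiting fronts each satisfy $\sum|\sigma|\le2N$ and $\sum|\sigma|^3\le CM^2$.
\item[(ii)] The size of a rarefaction front never exceeds twice its initial size. The shocks that it absorbs while remaining a rarefaction have total strength at most $4h^2$.
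\item[(iii)] Let $X$ be Lipschitz and nondecreasing, let $r>0$, and let $L(s)$ be the total strength of the $1$-fronts with $|x-X(s)|<r$. The integral of $L$ over the step is at most $Cr$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $E$ first denote the sum of the errors up to a given collision. The strength present or already exited is at most $N+E$.

The functional $\sum(4M|\sigma|-\sigma^2)$ has nonnegative terms. At a collision within one family it decreases by at least $2|\sigma\sigma'|-C_0Me$, whatever the signs. At other collisions it increases by at most $C_0Me$, and injections add at most $4MN$. Thus $\sum|\sigma\sigma'|\le C_0M(N+E)$ over collisions within one family.

Next consider $\sum|\sigma\sigma'|$ over pairs formed by a $2$-front and a $1$-front to its right. This functional loses one term at each collision of different families. Injections and errors add at most $C_0(N+E)^2$, which therefore bounds the sum of the lost terms.

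By \eqref{err}, $E\le C_0M^2(N+E)^2$. Each collision adds only $O(\delta^3)$ to $E$. Induction on the collisions gives $E\le CM^2\le1$, and (i) follows.

(ii) A $2$-rarefaction meets $1$-fronts of total strength at most $N+E$, because each meeting removes that front from the $1$-fronts on its right. By \eqref{err}, meeting one of size $\sigma'$ multiplies its size by at most $1+C_0M^2|\sigma'|$. The sum of all increases is therefore at most its initial size, which is at most $h^2$. Absorbing a shock of size $\sigma'$ lowers its size by at least $|\sigma'|/2$. Both claims follow.

(iii) Sum $|\sigma|\min\{2r,(x-X(s)+r)_+\}$ over the $1$-fronts, where $x$ is the position of the front. Between events the derivative of this sum is at most $-\lambda_*L$. Events add at most $2r(N+E)$ in total.
\end{proof}

\section{Stability analysis for small $\eps$}\label{sec:stab}

\subsection{The slow system}

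Extend $\bar w(\cdot,s)$ to $\R$ by its boundary values. Fix $K\ge1$ such that $\lambda_1$ and $\lambda_2$ are $K/4$-Lipschitz near $0$. Given $x^*\in[0,1]$ and an interval $[s_0,t^*]$ covered by recent steps, define
\[
\dot X=\lambda_2(\bar w(X,s)),\quad X(t^*)=x^*,\qquad r(s)=2^{\#\{n:\,s<t_n\le t^*\}}e^{K(t^*-s)}M .
\]
The \emph{tube} ending at $(x^*,t^*)$ has sections $\cT(s)=\{x\in(0,1):|x-X(s)|<r(s)\}$ for $s\in[s_0,t^*]$. Its \emph{inlet} $I$ is the smallest closed interval containing the times $s\in[s_0,t^*]$ with $|X(s)|\le r(s)$. The inlet may be empty. We have $M\le r\le C_0M$ and $|I|\le C_0M$. Since $\bar w_2$ is constant along $X$ while $X\ge0$,
\begin{equation}\label{osc}
|\bar w_2-\bar w_2(x^*,t^*)|\le C_0\delta M\quad\text{on the tube and on }\{0\}\times I.
\end{equation}
The left and right edges have speeds $\dot X+Kr$ and $\dot X-Kr$. In the closure of the tube,
\begin{equation}\label{edge}
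|\lambda_2(v)-\dot X(s)|\le\tfrac34Kr(s)\quad\text{whenever }|v-\bar w(x,s)|\le2M.
\end{equation}
Consequently no $2$-front enters through an edge. Because of the factors $2$ in $r$, the values and jumps of $w(t_n)$ in $\cT(t_n)$ are sampled from $\cT(t_n-)$.

\begin{lemma}\label{lem:tube}
\begin{itemize}
\item[(i)] In the tube, $w_2$ stays within $CM^2$ of the smallest interval containing the values of $w_2(s_0)$ on $\cT(s_0)$ and the one-sided values of $y_2$ on $I$.
\item[(ii)] The strength of the $2$-fronts in $\cT(s)$, together with those that have left the tube through $x=1$, is at most $\TV(w_2(s_0);\cT(s_0))+\TV(y_2;I)+CM^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $W(x,s)$ be $y_2(s)$ plus the sum of the sizes of the $2$-fronts in $(0,x)$. By \eqref{curves} and Lemma \ref{lem:step}(i), $|W-w_2|\le CM^2$. Between events, $W$ takes no new values in the tube, apart from values of $y_2$ on $I$. A collision produces values within $e$ of earlier ones. The exit of a $1$-front shifts $W$ by $O(|\sigma|^3)$. An update only adds, next to $x=0$, values between the old and the new $y_2$. Resampling adds no values of $w_2$ to the tube, and solving the Riemann problems enlarges their convex hull by at most $CM^2$. Summing over at most $C_0$ steps proves (i).

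(ii) Within a step, this strength increases only through errors and through injections at $x=0$ during $I$. Resampling does not increase the variation of $w_2$ in the tube, and this variation differs from the strength of the $2$-fronts by at most $CM^2$.
\end{proof}

The next lemma is a one-sided estimate of Glimm--Lax type. The important point is that its leading constant is independent of $N$. The proof uses the spreading of rarefactions \cite{GL}, \cite[Chapter 10]{Bre}. It also uses the weight $1+\kappa w_1$, a first-order version of Lax's integrating factor \cite{Lax}, where
\begin{equation}\label{kappa}
\kappa\,(\lambda_2(0)-\lambda_1(0))+\partial_1\lambda_2(0)=0 .
\end{equation}

\begin{lemma}\label{lem:ole}
Let $[t_{n-1},t_n)$ be a recent step with $t_n<t$. For every interval $J\subset[\frac14,1)$,
\[
\TV^+(w_2(t_n);J)\le C_0|J|+C\delta M .
\]
\end{lemma}

\begin{proof}
By subdividing $J$ and using $C\delta\le1$, we may assume that $|J|\le M$. The jumps of $w_2(t_n)$ in $J$ are the increments of $w_2(t_n-)$ over at most $1/h$ disjoint open intervals $J_k$, all within distance $h$ of $J$.

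Call a $2$-rarefaction front \emph{old} if it was created by the resampling at $t_{n-1}$. Fronts created at $x=0$ cannot reach any $J_k$, because $\Lambda\tau=\frac18$. The $2$-rarefactions in $\bigcup J_k$ that are not old were therefore created in collisions, and their total size is at most $2E$.

If $J_k$ contains at least two old fronts, let $\xi<\xi'$ be the paths of the extreme ones. The open strips between these paths are disjoint for different $k$. Let $S_k(s)$ be the sum of the sizes of the $2$-fronts in the strip, let $E_k$ be the sum of the errors inside it, and put
\[
P_k=\big(S_k(t_n-)-E_k-8h^2\big)_+ .
\]
For the other $k$, put $P_k=0$. The two extreme fronts have total size at most $4h^2$, so
\begin{equation}\label{sumP}
\TV^+(w_2(t_n);J)\le\sum_kP_k+12h+CM^2.
\end{equation}

Fix $k$ with $P_k>0$. The sum $S_k$ changes only at collisions inside the strip, or when $\xi$ or $\xi'$ absorbs a shock. Lemma \ref{lem:step}(ii) gives $S_k(s)\ge P_k$ throughout the step. Let $L_k(s)$ be the strength of the $1$-fronts in the strip, and let $\Gamma_k(s)=\sum|\sigma|^3$ over all its fronts. Write $w^l=w(\xi+,s)$ and $w^r=w(\xi'-,s)$. Then
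\[
w_2^r-w_2^l=S_k+O(\Gamma_k),\qquad|w_1^r-w_1^l|\le L_k+O(\Gamma_k).
\]
The mean value theorem gives some $\beta(s)\in[C_0^{-1},C_0]$ such that
\[
\dot\xi'-\dot\xi=\beta S_k+\partial_1\lambda_2(0)(w_1^r-w_1^l)+O(\delta L_k+\Gamma_k+h^2).
\]
Denoting by $x_\alpha$ the fronts in the strip and by $[\,\cdot\,]$ their jumps, we also have
\begin{align*}
\frac d{ds}\int_\xi^{\xi'}w_1\,dx&=w_1^r(\dot\xi'-\dot\xi)+\sum_\alpha(\dot\xi-\dot x_\alpha)[w_1]_\alpha\\
&=w_1^r(\dot\xi'-\dot\xi)+(\lambda_2(0)-\lambda_1(0))(w_1^r-w_1^l)+O(\delta L_k+\Gamma_k).
\end{align*}
By \eqref{kappa}, the leading terms in $w_1^r-w_1^l$ cancel in the weighted width, and
\[
\frac d{ds}\int_\xi^{\xi'}(1+\kappa w_1)\,dx\ge C_0^{-1}P_k-C_0(\delta L_k+\Gamma_k+h^2).
\]
We integrate over the step and sum over $k$. All the strips lie in the tube ending at the midpoint of $J$ at time $t_n$. Hence $\sum_k\int L_k\le CM$ by Lemma \ref{lem:step}(iii), and
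\[
\sum_kP_k\le C_0(|J|+h)+C\delta M+CM^2 .
\]
Together with \eqref{sumP}, this proves the lemma.
\end{proof}

\subsection{The boundary layer}

We now estimate the input and the output of the fast system. Between updates, $y$ changes only by the cubic terms in \eqref{curves}, when fronts exit. So, in recent steps,
\begin{equation}\label{yY}
|y(s)-Y_j|\le CM^2\quad\text{for }s_j<s<s_{j+1}.
\end{equation}
For the same reason, (H2) gives, for closed intervals $I\subset(0,t]$ covered by recent steps,
\begin{equation}\label{TVy}
\TV(y;I)\le\int\TV\big(\zeta;I+[-h,0]-\eps\theta\big)\,dm(\theta)+CM^2 .
\end{equation}

\begin{lemma}\label{lem:trace}
\begin{itemize}
\item[(i)] For every interval $I\subset[\max\{\tau,t-T\},t]$, we have $\TV(z;I)\le C_0(|I|+M)$.
\item[(ii)] There is $N_0$, independent of $N$, that bounds the variation of $y$ and $z$ on subintervals of $[0,t]$ of length at most $1$, the total strength at time $t$, and the injected strength in each step up to $t$.
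\end{itemize}
\end{lemma}

\begin{proof}
(i) It suffices to bound $\TV(z_2;I)$ by $C_0M$ when $|I|\le M/(2\Lambda)$ and $I\subset[t_n,t_{n+1})$, $n\ge1$. Updates contribute at most $CM^2$. The other jumps come from exiting $2$-fronts. These leave through the tube on $[t_n,\sup I]$ ending at $(1,\sup I)$. Its inlet is empty, and $J=\cT(t_n)\subset[\frac14,1)$ has length at most $C_0M$. By Lemma \ref{lem:ole},
\[
\TV(w_2(t_n);J)\le2\TV^+(w_2(t_n);J)+\operatorname{osc}_Jw_2(t_n)\le C_0M .
\]
Lemma \ref{lem:tube}(ii) now gives (i).

(ii) In the first step, no $2$-front enters the region $x>\frac12+\Lambda s$. Hence $\TV(z;[0,\tau))\le C_0(R+1)$. Applying (i) at all earlier values of $t$, we bound the variation of $\zeta$ by $C_0$ on every unit interval in $(-\infty,t]$. The bound for $y$ follows from \eqref{TVy}, since its jump at time $0$ is $O(\delta)$. It also bounds the strength injected by updates.

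For $\max\{0,t-1/\lambda_*\}\le s\le t$, consider the $2$-fronts in $(0,1-\lambda_*(t-s))$. Their initial strength is at most $C_0R$, and none enters from the right. Their strength increases through updates, through errors, and by at most $2\delta+CM^2$ at each resampling. At $s=t$ it is therefore at most $C_0$. Taking $t$ just after $t_n$ bounds the strength injected by that resampling.
\end{proof}

\begin{lemma}\label{lem:fast}
\begin{itemize}
\item[(i)] For regular $s\in[\max\{0,t-T\},t]$,
\[
|y(s)-\bar y(s)|\le C_0\Big(\eps+\sup_{s-2\tau\le s'\le s}\big(\Theta(s')+|g(s'/\eps)|\big)\Big)+CM^2.
\]
\item[(ii)] If $t\ge2T$ and $I\subset[t-T+2\tau,t]$ is an interval, then
\[
\TV(y;I)\le C(|I|+M),\qquad\int_I|y-H(z)|\,ds\le C(\eps+\delta M)(|I|+M).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We split the integrals in $\theta$ at $\eps\theta=\tau$, and use $m((\tau/\eps,\infty))\le C_0\eps$.

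For (i), compare the history defining $Y_j$ with the constant history $(\bar z(s),0)$. The claim follows from (H2), \eqref{yY} and $|\bar z(s_j-\eps\theta)-\bar z(s)|\le\eps\theta+h$.

For (ii), first let $\eps\theta\le\tau$. Then $I_\theta=I+[-\eps\theta-h,0]$ lies in $[t-T,t]$. There $g(\cdot/\eps)$ and its variation are $O(\eps)$. By Lemma \ref{lem:trace}(i), $\TV(z;I_\theta)\le C_0(|I|+M+\eps\theta)$. With $s_j$ denoting the last update before $s$, Fubini's theorem gives
\[
\int_I|z(s_j-\eps\theta)-z(s)|\,ds\le(\eps\theta+h)\TV(z;I_\theta).
\]
For $\eps\theta>\tau$, we use only that $\zeta$ and its variation on unit intervals are bounded. We now integrate against $m$, which has a finite second moment. The first bound follows from \eqref{TVy}, and the second from (H2) and \eqref{yY}.
\end{proof}

\subsection{The full system}

The following estimate is the heart of the proof. In the interior of the domain, the error is governed by the static gain $\rho$, whatever the gain of the fast system. Let $\Theta^*=\sup_{[t-2T,t]}\Theta$, so that $\Theta^*\le M$.

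\begin{lemma}\label{lem:key}
Let $t\ge2T$ and $t_n\in[t-T/4,t)$. At every continuity point $x^*\in[\frac38,\frac78]$ of $w(t_n)$,
\[
|w_2(x^*,t_n)-\bar w_2(x^*,t_n)|\le\rho\Theta^*+C\sqrt{\eps M}+C\sqrt\delta\,M .
\]
\end{lemma}

\begin{proof}
Consider the tube on $[t_n-T/2,t_n]$ ending at $(x^*,t_n)$. Its first section is empty, it does not reach $x=1$, and Lemma \ref{lem:fast}(ii) applies to its inlet $I$. Set $\ell=\bar w_2(x^*,t_n)+\rho\Theta^*$, and define a weighted pair of Kruzhkov type by
\[
\eta=(1+\kappa w_1)(w_2-\ell)_+,\qquad q=(1+\kappa w_1)\int_\ell^{\max\{w_2,\ell\}}\lambda_2(w_1,\xi)\,d\xi .
\]
By \eqref{osc}, we have $|\ell-\bar w_2|\le2M$ and $|w_2-\ell|\le3M$ in the tube. We claim that every front in the tube, of size $\sigma$ and speed $\lambda$, satisfies
\begin{equation}\label{prod}
[q]-\lambda[\eta]\le C_0\delta M|\sigma| .
\end{equation}
In checking this we may freeze the invariant of the other family, at a cost $O(|\sigma|^3)$.

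For a $1$-front, $\lambda=\lambda_1(0)+O(\delta)$. By \eqref{kappa},
\[
\partial_1(q-\lambda\eta)=\int_\ell^{\max\{w_2,\ell\}}\big(\kappa(\lambda_2-\lambda)+(1+\kappa w_1)\partial_1\lambda_2\big)\,d\xi=O(\delta M),
\]
which gives \eqref{prod}. For a $2$-rarefaction, the left side of \eqref{prod} is $O(\sigma^2)$, and $\sigma\le2h^2$. For a $2$-shock with states $w^l,w^r$, replace $\lambda$ by the mean $\bar\lambda$ of $\lambda_2(w_1,\cdot)$ on $(w_2^r,w_2^l)$. This again costs $O(|\sigma|^3)$. What remains is
\[
-(1+\kappa w_1)\int_{(w_2^r,w_2^l)\cap(\ell,\infty)}\big(\lambda_2(w_1,\xi)-\bar\lambda\big)\,d\xi ,
\]
which is nonpositive because $\lambda_2$ increases with $\xi$. This proves \eqref{prod}.

The derivative of $\int_{\cT(s)}\eta\,dx$ is the sum of the left sides of \eqref{prod} and of the fluxes through the ends of $\cT(s)$. The fluxes through the moving edges are nonpositive by \eqref{edge}. At $x=0$, by \eqref{contr} and \eqref{osc}, the flux is at most
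\[
C_0(y_2-\ell)_+\le C_0|y-H(z)|+C_0\delta M .
\]
The time integral of the total strength in the tube is at most $CM$. For $1$-fronts this is Lemma \ref{lem:step}(iii), and for $2$-fronts it follows from Lemmas \ref{lem:tube}(ii) and \ref{lem:fast}(ii). Each resampling changes $w$ by at most $Ch$ in $L^1$. Using Lemma \ref{lem:fast}(ii) on the inlet, we obtain
\begin{equation}\label{excess}
\int_{x^*-M}^{x^*+M}(w_2(x,t_n)-\ell)_+\,dx\le C(\eps+\delta M)M .
\end{equation}

By Lemma \ref{lem:ole}, with $C_0\ge1$, we have for $x^*-M<x<x^*$
\[
w_2(x,t_n)-\ell\ge\chi-C_0(x^*-x),\qquad\text{where }\chi=w_2(x^*,t_n)-\ell-C\delta M\le M .
\]
If $\chi>0$, the integral in \eqref{excess} is at least $\chi^2/(2C_0)$. This gives the upper bound.

For the lower bound, take $\ell=\bar w_2(x^*,t_n)-\rho\Theta^*$ and
\[
\eta=(1+\kappa w_1)(\ell-w_2)_+,\qquad q=(1+\kappa w_1)\int_{\min\{w_2,\ell\}}^\ell\lambda_2(w_1,\xi)\,d\xi .
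\]
The main term at a $2$-shock is now $1+\kappa w_1$ times the integral of $\lambda_2-\bar\lambda$ over $(w_2^r,w_2^l)\cap(-\infty,\ell)$, which is again nonpositive. The rest is unchanged, with Lemma \ref{lem:ole} applied to the right of $x^*$.
\end{proof}

\begin{proposition}\label{prop:apriori}
Fix $\gamma\in(0,\omega]$ with $\rho e^{2\gamma T}<1$, and let $D=\|w_0-\bar w(0)\|_\infty+\|g\|$. If $\delta$ is small enough, then $\Delta(t)\le C(De^{-\gamma t}+\eps)$.
\end{proposition}

\begin{proof}
Let $\Psi(s)=De^{-\gamma s}+\eps$. Let $A,B\ge1$ be the smallest constants such that $\Theta\le A\Psi$ and $\Delta\le B\Psi$ up to time $t$. They are finite because $\Psi\ge\eps$. Since $|g(s/\eps)|\le\Psi(s)$, we have $M(s)\le C_0B\Psi(s)$ for $s\le t$. The estimates below, written at time $t$, hold at every earlier regular time as well.

First apply Lemma \ref{lem:tube}(i) and \eqref{osc} to tubes on $[\max\{0,t-T\},t]$. Their first section is empty if $t\ge T$. With Lemma \ref{lem:fast}(i), we get $\Delta(t)\le C_0A\Psi(t)+C\delta M$. Thus $B\le C_0A+C\delta B$, and so
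\begin{equation}\label{BA}
B\le C_0A .
\end{equation}

Next let $t\le2T$, with $t\in(t_n,t_{n+1})$. Put $P(t)=\eps+D+\sup_{s\le t}\Delta(s)$, so that $M\le P(t)$. The tube on $[t_n,t]$ ending at $(1,t)$ has an empty inlet. Therefore $\Theta(t)\le P(t_n-)+C\delta P(t)$. We insert this bound in Lemma \ref{lem:fast}(i) and use all the tubes on $[t_n,t]$. This gives $P(t)\le C_0P(t_n-)+C\delta P(t)$. After at most $2T/\tau+1$ steps, we obtain
\begin{equation}\label{early}
\Theta(t)\le P(t)\le C_0\Psi(t)\qquad(t\le2T).
\end{equation}

Finally let $t>2T$. The characteristic $X$ through $(1,t)$ moves by at most $\frac18$ in each step. Hence $X(t_n)\in[\frac12,\frac34]$ for some $t_n\in[t-T/4,t)$. The corresponding tube on $[t_n,t]$ has an empty inlet, and $\cT(t_n)\subset[\frac38,\frac78]$. Lemmas \ref{lem:tube}(i) and \ref{lem:key}, with \eqref{osc} and \eqref{BA}, give
\[
\Theta(t)\le\rho\Theta^*+C\sqrt{\eps M}+C\sqrt\delta M\le\big(\rho e^{2\gamma T}A+C\sqrt A+C\sqrt\delta A\big)\Psi(t).
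\]
Together with \eqref{early}, this yields $A\le\max\{C_0,(\rho e^{2\gamma T}+C\sqrt\delta)A+C\sqrt A\}$. For small $\delta$ it follows that $A\le C$, and \eqref{BA} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stab}}]
\emph{Choice of constants.} We may assume that $N_0\ge R+1$. Suppose that $w$ is admissible up to $t$. Proposition \ref{prop:apriori} with $\bar w=0$ gives $|w|\le C(\delta_0+\eps_0)$. The same bound, with a larger $C$, holds just after the next event time. By Lemma \ref{lem:trace}(ii), the injected strength of the current step is then at most $C_1N_0$, with $C_1$ independent of $N$. Indeed, resampling does not increase the variation, and an update adds strength at most $1$. These bounds also hold just after time $0$.

We fix $N=C_1N_0$. We then fix $\delta$ as required above, and finally $\delta_0,\eps_0\le\delta$ with $C(\delta_0+\eps_0)\le\delta$. With these choices, admissibility persists across every event.

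\emph{Events do not accumulate} (compare \cite{AG}). Suppose that they first accumulate at a finite time. After the last preceding update, a wave is split only at a collision with $e>h^2$. By Lemma \ref{lem:step}(i), this happens finitely often. The number of fronts is therefore eventually nonincreasing, and then constant. From then on, each collision emits one $1$-front and one $2$-front.

Order the positions of the fronts as $x_1\le x_2\le\cdots$. Take a maximal block $x_k,\dots,x_{k'}$, with $k<k'$, in which each consecutive pair collides infinitely often. These Lipschitz functions have a common limit. But by maximality, $x_k$ is eventually always a $1$-front and $x_{k'}$ always a $2$-front, so their distance increases. This is a contradiction. The approximate solutions $w^h$ are thus global and admissible.

\emph{The limit $h\to0$.} The $w^h$ have uniformly bounded variation. They are uniformly Lipschitz in time with values in $L^1$, apart from jumps $O(h)$ at the $t_n$. By Helly's theorem, a subsequence converges in $L^1(0,1)$, for each $t$, to some $w$ with $w(0)=w_0$. On bounded time intervals, rarefaction fronts, speed changes and resamplings contribute $O(h)$ to the weak formulation and to the entropy inequalities. Exact small admissible shocks satisfy these inequalities for every entropy that is convex on a ball of radius $C_0\delta$ \cite[Chapter 8]{Daf}. Hence $w$ is a weak solution and satisfies them too.

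By Lemma \ref{lem:trace}(ii), we may assume that $y^h$ and $z^h$ converge almost everywhere, and that $|Dz^h|$ converges weakly to a locally finite measure. Lemma \ref{lem:step}(iii), for both families and constant $X$, gives
\[
\int_{t_n}^{t_{n+1}}|w^h(x,s)-w^h(0+,s)|\,ds\le Cx ,
\]
and similarly at $x=1$. The limits of $y^h$ and $z^h$ are therefore the traces $y$ and $z$ of $w$.

If $s$ is not an atom of the limit measure, then $z^h(s^h)\to z(s)$ whenever $s^h\to s$. There are countably many atoms. By Fubini's theorem, for almost every $t$, the point $t-\eps\theta$ is not an atom for $m$-almost every $\theta$. The same argument applies to the discontinuities of $g$. By (H2) and dominated convergence, the step function with values $Y_j$ converges almost everywhere to $\cH[\zeta(t-\eps\,\cdot)]$. Its $L^1$ distance from $y^h$ in one step is at most $Ch$, since each cubic change in $y^h$ is removed at the next update. So the boundary condition holds.

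The stated estimates pass to the limit from Proposition \ref{prop:apriori} and Lemma \ref{lem:trace}(ii).
\end{proof}

\section{Tikhonov Theorem}\label{sec:tik}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:tik}}]
The construction of $w$ does not involve $\bar w$. Hence \eqref{tik1} follows from Proposition \ref{prop:apriori} by letting $h\to0$.

For \eqref{tik2}, we use the relative entropy method of Dafermos and DiPerna \cite[Chapter 5]{Daf}, with the exponential weights of \cite{CAB}. Entropies are the solutions of
\[
(\lambda_1-\lambda_2)\partial_1\partial_2\eta=\partial_1\lambda_2\,\partial_2\eta-\partial_2\lambda_1\,\partial_1\eta .
\]
Solving this Goursat problem with data $w_i^2$ on both axes gives entropy pairs $(\eta^i,q^i)$ with $\eta^i=w_i^2+O(|w|^3)$. With $\tilde w=w-\bar w$, their relative versions satisfy
\begin{align*}
\tilde\eta^i&=\eta^i(U)-\eta^i(\bar U)-D\eta^i(\bar U)(U-\bar U)=\tilde w_i^2+O(\delta|\tilde w|^2),\\
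\tilde q^i&=q^i(U)-q^i(\bar U)-D\eta^i(\bar U)(F(U)-F(\bar U))=\lambda_i(0)\tilde w_i^2+O(\delta|\tilde w|^2).
\end{align*}
Any fixed combination of $\eta^1$ and $\eta^2$ with positive coefficients is convex near $0$. For such a combination and small $\delta$, the entropy inequality and $|\bar w_x|\le\delta$ give $\tilde\eta_t+\tilde q_x\le C_0\delta|\tilde w|^2$.

Take $\pi_1,\pi_2$ from Lemma \ref{lem:perron} and $\mu>0$ with $\rho e^\mu<1$. Set
\[
\alpha_1(x)=\frac{\pi_1e^{\mu x}}{|\lambda_1(0)|},\qquad\alpha_2(x)=\frac{\pi_2e^{-\mu x}}{\lambda_2(0)},\qquad V=\int_0^1(\alpha_1\tilde\eta^1+\alpha_2\tilde\eta^2)\,dx .
\]
The vector $(\alpha_1,\alpha_2)(x)$ is a combination of its values at $0$ and $1$ with smooth nonnegative coefficients. We test the two corresponding inequalities with these coefficients. In the sense of distributions, we obtain
\[
\dot V\le-(C_0^{-1}-C_0\delta)V+(e^\mu+C_0\delta)|y-\bar y|_\pi^2-(e^{-\mu}-C_0\delta)|z-\bar z|_\pi^2 .
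\]
Now $|y-\bar y|_\pi\le\rho|z-\bar z|_\pi+|y-H(z)|_\pi$. If $\delta$ was chosen small enough, Young's inequality gives, after decreasing $\gamma$,
\begin{equation}\label{Vdot}
\dot V\le-2\gamma V+C|y-H(z)|^2 .
\end{equation}
By (H2), the variation bound on $z$ and the decay of $g$, we have for $t\ge0$
\[
\int_t^{t+1}|y-H(z)|\,ds\le\int\!\!\int_t^{t+1}\big(|z(s-\eps\theta)-z(s)|+|g(s/\eps-\theta)|\big)\,ds\,dm(\theta)\le C\eps\int(1+\theta)^2\,dm(\theta).
\]
Since $y-H(z)$ is bounded, \eqref{Vdot} and Gronwall's lemma give $V(t)\le e^{-2\gamma t}V(0)+C\eps$. This proves \eqref{tik2}.
\end{proof}

\section{The wave-heat system}\label{sec:wh}

\subsection{Approximation by the reduced order system}

Let $\mathcal A=-\partial_x^2$, with the boundary conditions $p'(0)=cp(0)$ and $p'(1)=0$. Its eigenvalues $0<\mu_1<\mu_2<\cdots$ grow quadratically, its normalized eigenfunctions are uniformly bounded, and its form domain is $H^1$. Let $\mathcal K(x,\theta)\ge0$ be its heat kernel with source at the point $1$. Solving the resolvent equation gives
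\begin{equation}\label{kernel}
\int_0^\infty e^{-s\theta}\mathcal K(x,\theta)\,d\theta=G(s)\Big(\cosh(\sqrt s\,x)+c\,\frac{\sinh(\sqrt s\,x)}{\sqrt s}\Big),\qquad\re s>-\mu_1 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:wh}(i)}]
Let $v(t)=u_t(1,t)$, and extend it to $t<0$ by a constant $v_*$ chosen below. With $\tilde p_0=p_0-d(x+\frac1c)v_*$, the solution of the heat equation is
\begin{equation}\label{pform}
p(x,t)=d\int_0^\infty\mathcal K(x,\theta)v(t-\eps\theta)\,d\theta+(e^{-t\mathcal A/\eps}\tilde p_0)(x).
\end{equation}
Let $\mathcal Z$ be the measure with an atom of mass $a$ at $0$ and density $-bd\,\mathcal K(0,\theta)$. Its Laplace transform is $Z$. The wave boundary condition at $x=1$ becomes
\begin{equation}\label{imp}
f(u_x(1,t))=-\int v(t-\eps\theta)\,d\mathcal Z(\theta)+g(t/\eps),
\end{equation}
where $g(\theta)=b\,(e^{-\theta\mathcal A}\tilde p_0)(0)$ for $\theta\ge0$, and $g(\theta)=0$ otherwise. By the Cauchy--Schwarz inequality, the absolute values of the eigenfunction coefficients of $\tilde p_0$ have sum at most $C\|\tilde p_0\|_{H^1}$. Hence, for $\omega\le\mu_1$,
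\begin{equation}\label{gest}
\|g\|\le C\|\tilde p_0\|_{H^1},\qquad\|e^{-\theta\mathcal A}\tilde p_0\|_\infty\le Ce^{-\mu_1\theta}\|\tilde p_0\|_{H^1}.
\end{equation}

After replacing $(u,p)$ by $(-u,-p)$ if necessary, we have $f''(0)>0$. Then $U=(u_x,u_t)$ satisfies (H1), with
\[
\Phi=\int_0^{u_x}\sqrt{f'(\xi)}\,d\xi,\qquad w_1=-\tfrac12(\Phi+u_t),\qquad w_2=\tfrac12(\Phi-u_t).
\]
Write $f(u_x)=\Phi+Q(\Phi)$, where $Q(0)=Q'(0)=0$. In the fast time, \eqref{imp} reads
\begin{equation}\label{volt}
v+\mathcal Z*v=g-2z_2-Q(2z_2+v).
\end{equation}

We use the Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS}: if $k\in L^1(0,\infty)$ and $1+\hat k$ has no zero in $\re s\ge0$, then $k$ has an integrable resolvent kernel. We have $1+Z(s)\to1+a$ as $|s|\to\infty$ in $\re s\ge-\mu_1/2$. By \eqref{sub}, $1+Z$ therefore has no zero in $\re s\ge-\omega$, for some $\omega\in(0,\mu_1/2)$. Apply the theorem to $k(\theta)=-\frac{bd}{1+a}e^{\omega\theta}\mathcal K(0,\theta)$. It shows that the left side of \eqref{volt} is inverted by convolution with a measure $\mathcal L$ on $[0,\infty)$ such that $\int e^{\omega\theta}\,d|\mathcal L|<\infty$.

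Modify $Q$ away from $0$ so that its Lipschitz constant $k_0$ satisfies $k_0\int e^{\omega\theta}\,d|\mathcal L|\le\frac12$. By contraction, \eqref{volt} has a unique bounded solution on $(-\infty,0]$ for each bounded history $\zeta=(z,g)$. Two such solutions satisfy
\[
|v-v'|\le C\sum_{n\ge0}k_0^n\,|\mathcal L|^{*(n+1)}*|\zeta-\zeta'| .
\]
For small histories the modification of $Q$ has no effect. Hence the boundary law $y=(-v-z_2,-z_1)$ satisfies (H2). We let $v_*$ be the solution for the constant history $(z(0),0)$. By uniqueness, this agrees with the extension of $v$ used above.

The map $H$ is smooth by the implicit function theorem. The matrix $H'(0)$ is antidiagonal, with entries $(1-Z(0))/(1+Z(0))$ and $-1$. Since $Z(0)>0$, (H3) holds.

The constant $v_*$ is a Lipschitz function of $z(0)$, and the value of this function at $\bar z(0)$ is $\bar u_t(1,0)$. Thus $\|\tilde p_0\|_{H^1}\le CD_0$. Theorems \ref{thm:stab} and \ref{thm:tik}, with \eqref{gest}, now give the solution and the bound on the first term of \eqref{whest}. In particular,
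\[
|v(t-\eps\theta)-\bar u_t(1,t)|\le C\big(D_0e^{-\gamma(t-\eps\theta)}+\eps+\eps\theta\big)\quad\text{for almost every }\theta>0 .
\]
We insert this in \eqref{pform}. By \eqref{kernel}, $\mathcal K(x,\cdot)$ has integral $x+\frac1c$ and a finite exponential moment, uniformly in $x$. With \eqref{gest}, this bounds the second term.
\end{proof}

\subsection{Linear instability and optimality}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:wh}(ii)}]
Let $\mathcal R=(Z-1)/(Z+1)$. For $\re s>0$, the function $e^{st}\sinh(sx)$ is the wave component of a solution of the linearized system exactly when
\begin{equation}\label{char}
\cosh s+Z(\eps s)\sinh s=0,\qquad\text{that is,}\qquad e^{2s}=\mathcal R(\eps s).
\end{equation}
Since $\re Z(i\omega_0)<0$, we have $|\mathcal R(i\omega_0)|>1$. Choose $\xi_0$ with $e^{2\xi_0}=\mathcal R(i\omega_0)$, so that $\re\xi_0>0$. As $\eps\to0$, the function $e^{2\xi}-\mathcal R(\eps(i\pi j+\xi))$ converges to $e^{2\xi}-\mathcal R(i\omega_0)$ uniformly near $\xi_0$. By Hurwitz's theorem, \eqref{char} has a root $s=i\pi j+\xi_\eps$ with $\xi_\eps\to\xi_0$. This proves the first claim.

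Let $V$, $\Sigma$ and $P$ be the Laplace transforms in time, at this $s$, of $u_t$, $f(u_x)$ and $f(u_x)-u_x$. For the given data, \eqref{wh} and \eqref{kernel} yield
\[
V'=s(\Sigma-P),\qquad\Sigma'=sV-u_1,\qquad V(0)=0,\qquad\Sigma(1)=-Z(\eps s)V(1).
\]
The function $\Sigma\sinh(sx)-V\cosh(sx)$ vanishes at $x=0$, and at $x=1$ by \eqref{char}. Integrating its derivative gives
\[
\int_0^1u_1\sinh(sx)\,dx=s\int_0^1P\cosh(sx)\,dx .
\]
By the Riemann--Lebesgue lemma, the left side divided by $\alpha$ tends to $i\sinh\xi_0/(2\xi_0)\ne0$. The modulus of the right side is at most
\[
\frac{|s|\cosh(\re s)}{\re s}\,\|f(u_x)-u_x\|_\infty\le\frac C\eps\,\|f(u_x)-u_x\|_\infty .
\]
This proves \eqref{lower}.
\end{proof}

\subsection{Two examples}\label{sec:ex}

\emph{An unstable wave-heat system.} Let $-c<bd<0$. Since $\mathcal K\ge0$, we have $|G(s)|\le G(0)=1/c$ for $\re s\ge0$. So \eqref{sub} holds for every $a\ge0$. As $\omega_0\to\infty$, we have $G(i\omega_0)\sim2e^{-\sqrt{i\omega_0}}/\sqrt{i\omega_0}$, whose argument tends to $-\infty$. We can thus fix $\omega_0$ with $\re G(i\omega_0)<0$. Theorem \ref{thm:wh}(ii) then applies whenever $0\le a<|bd\,\re G(i\omega_0)|$. For these parameters the SPM fails for the linear system left open in \cite{ACM}, while \eqref{whest} holds as soon as $f''(0)\ne0$.

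\emph{Small delays.} Replace the heat equation by the feedback
\[
f(u_x(1,t))=-au_t(1,t-\eps),\qquad0<a<1 .
\]
This is \eqref{imp} with $\mathcal Z$ an atom of mass $a$ at $\theta=1$. An initial history that is small in $BV$ gives a small $g$ supported in $[0,1]$, and $\mathcal L$ is given by a geometric series. Since $Z(i\pi)=-a$, the argument above shows that the linearization is unstable for all small $\eps$, which is the phenomenon of \cite{DLP}. If $f''(0)\ne0$, the verification of (H1)--(H3) is unchanged. Theorems \ref{thm:stab} and \ref{thm:tik} then apply, and the delay leaves a residual motion of amplitude at most $O(\eps)$.

\section{Conclusions and open problems}\label{sec:concl}

For small solutions of two genuinely nonlinear conservation laws with speeds of opposite signs, a dissipative reduced boundary condition and a boundary layer with fading memory are enough for a Tikhonov theorem on the infinite time interval. No smallness or passivity of the fast system is required. What is lost, compared with the finite-dimensional theory, is exponential stability of the equilibrium: it is replaced by a residual term of order $\eps$, which cannot be improved in general.

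Several questions remain. We have not proved uniqueness of the entropy solution, nor described the dynamics inside the $O(\eps)$ neighbourhood when the linearization is unstable. If $f''(0)=0$ and $f'''(0)\ne0$, Remark \ref{rem:sharp} excludes the order $\eps$, and scaling suggests $\sqrt\eps$. Finally, the proof uses that wave interactions are cubic in Riemann invariants. This fails for general systems of three or more equations, such as the Saint-Venant--Exner model.

\appendix
\section{Some useful inequalities}

Both lemmas are standard. We include the proofs for completeness.

\begin{lemma}\label{lem:inter}
Collisions of small fronts satisfy \eqref{err}.
\end{lemma}

\begin{proof}
The functions $\varphi_i(w,\sigma)=\min\{\sigma,0\}^3\psi_i(w,\sigma)$ are $C^2$, with $\partial_w\varphi_i=O(|\sigma|^3)$ and $\partial_\sigma^2\varphi_i=O(|\sigma|)$. The map $(\sigma_1,\sigma_2)\mapsto\cW_2(\cW_1(w,\sigma_1),\sigma_2)$ has derivative close to the identity. So $e$ is at most a constant times the distance between the actual right state and the value of this map at $(\sigma_1^{\rm in},\sigma_2^{\rm in})$.

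For different families, these two states differ only through the base points of $\varphi_1$ and $\varphi_2$. Their distance is $O(|\sigma|^3|\sigma'|+|\sigma'|^3|\sigma|)$. For the same family, it is
\[
|\varphi_i(w,\sigma+\sigma')-\varphi_i(w,\sigma)-\varphi_i(w,\sigma')|+O(|\sigma||\sigma'|^3).
\]
The first term equals $\big|\int_0^\sigma\!\int_0^{\sigma'}\partial_\sigma^2\varphi_i(w,\xi+\xi')\,d\xi'\,d\xi\big|$, which is $O(|\sigma\sigma'|(|\sigma|+|\sigma'|))$.
\end{proof}

\begin{lemma}\label{lem:perron}
Assume \textup{(H3)}. After multiplying $w_1$ and $w_2$ by positive constants, there are $\rho\in(0,1)$ and $\pi_1,\pi_2>0$ such that $H$ is $\rho$-Lipschitz near $0$, both for $|\cdot|$ and for $|z|_\pi=(\pi_1z_1^2+\pi_2z_2^2)^{1/2}$.
\end{lemma}

\begin{proof}
Choose a matrix $(k_{ij})$ with $k_{ij}>|\partial_jH_i(0)|$ and spectral radius $\rho<1$. Near $0$, we have $|H_i(z)-H_i(z')|\le\sum_jk_{ij}|z_j-z_j'|$. Rescale so that its right Perron vector is $(1,1)$. Its rows then sum to $\rho$, which gives the first claim. With $(\pi_1,\pi_2)$ its left Perron vector, the Cauchy--Schwarz inequality gives
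\[
\sum_i\pi_i\Big(\sum_jk_{ij}|\xi_j|\Big)^2\le\rho\sum_{i,j}\pi_ik_{ij}\xi_j^2=\rho^2|\xi|_\pi^2 .\qedhere
\]
\end{proof}

\end{document}
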